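\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\rw}{\rho_{\boldsymbol{w}}}
\newcommand{\rd}{\rho_{\mathrm{data}}}

\title{A short derivation of the frequency bias equation\\ for two-layer neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Molina, Petrache, Sahli Costabal and Courdurier found an equation for the Fourier transform of the error of a two-layer neural network in the Neural Tangent Kernel regime. Their proof computes the Fourier transform of the kernel from distributions supported on lines and from the gradients of these distributions. We prove the same equation without transforming the kernel. It suffices to write the activation as a one-dimensional Fourier integral, apply Fubini's theorem, and rescale one variable. The proof takes about a page. It covers every activation in $H^1$, every dimension, and every density of initial weights for which the dynamics is defined, and it treats empirical and continuous data together. The damped heat equation of the Fourier Features model follows in a few lines.
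\end{abstract}

\section{Introduction}

How fast a neural network (NN) learns a given frequency depends on its activation and on its initial weights. For wide networks with one hidden layer, Molina, Petrache, Sahli Costabal and Courdurier \cite[Thm.~3.1]{molina} made this dependence explicit. The purpose of this paper is to give an elementary proof of their theorem.

\textbf{Frequency Bias.}
Networks trained by gradient descent usually fit slow oscillations of the target before fast ones \cite{rahaman,xu}. An evolution equation for the Fourier transform of the error makes this observation quantitative.

\textbf{Fourier Features.}
A standard remedy is a first layer of sines and cosines with random frequencies, called Fourier Features (FF) \cite{rahimi,tancik}. For this architecture the equation of \cite{molina} becomes a damped heat equation, whose coefficients are proportional to the density of the frequencies.

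\textbf{Neural Tangent Kernel regime.}
At infinite width the error obeys a linear equation governed by the Neural Tangent Kernel (NTK) \cite{jacot,lee}. This linear equation is the starting point of the theorem, both in \cite{molina} and here.

\textbf{Related Work.}
The proof in \cite{molina} follows the method of Luo, Ma, Xu and Zhang \cite{luo} and quotes two lemmas from them. The first expresses the Fourier transforms of $g(\bw\cdot\bx)$ and $\bx g'(\bw\cdot\bx)$ through a distribution supported on the line $\R\bw$. The second rewrites the dynamics with a transformed kernel $\widehat K(\bxi,\bxi')$. The recent extension to physics-informed networks \cite{pinn} also passes through $\widehat K$, and a version for periodic activations appears in \cite{infinite}.

The ingredients of our proof are known. Separating the two variables of the kernel is a step in the proof of Lemma~3 of \cite{luo} (arXiv numbering). Our Lemma~\ref{lem:slice} is a version, for measures and without a bias variable, of the Fourier slice formula of ridgelet analysis \cite{murata,candes,sonoda}. The final substitution $\bxi=y\bw$ is that of \cite{molina}. Our observation is that these steps already give the theorem, so that $\widehat K$ need never be formed. For sine activations and Gaussian weights, Wang, Yuan, Liu, Zhang and Cai \cite{wang} had earlier obtained a diffusion equation directly from the explicit kernel. Our treatment of the FF model follows their idea and uses the kernel identity of \cite{rahimi}.

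\subsection*{Main contributions}
\begin{itemize}
\item We prove \cite[Thm.~3.1]{molina} from one-dimensional Fourier inversion and textbook integration theory. No singular distribution is constructed, multiplied or differentiated, and there is no integration by parts.
\item We apply one identity to both the test function and the error on the data. Thus the latter need not have a Schwartz Fourier transform, and the proof also shows in what sense each integral in the equation converges.
\end{itemize}

\section{Problem setup}\label{sec:setup}

We recall the model of \cite{molina}. A target $\widetilde f\in C(\R^d)\cap L^2(\R^d)$ is approximated by
\[
f(\bx,\Theta)=\frac1{\sqrt m}\sum_{k=1}^m a_k\,g(\bw_k\cdot\bx),\qquad \Theta=(a_k,\bw_k)_{k=1}^m,
\]
with activation $g:\R\to\R$. The parameters follow the gradient flow of $\frac12\int(f-\widetilde f)^2\,d\rd$. The data distribution $\rd$ may be an empirical measure or have a density.

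\subsection{Assumption: Infinite width limit}

The initial parameters are independent copies of a pair $(a,\bw)$, in which $a$ and $\bw$ are independent, $\E a^2=\sigma_a^2<\infty$, and $\bw$ has a density $\rw$. The conditions on the mean and covariance of $\bw$ imposed in \cite{molina} will not be needed. The NTK assumption is that the tangent kernel of the network is replaced by its limit as $m\to\infty$, namely
\begin{equation}\label{eq:K}
\begin{aligned}
K(\bx,\bx')&=\int_{\R^d}k_{\bw}(\bx,\bx')\,\rw(\bw)\,d\bw,\\
k_{\bw}(\bx,\bx')&=g(\bw\cdot\bx)\,g(\bw\cdot\bx')+\sigma_a^2\,\big(\bx\,g'(\bw\cdot\bx)\big)\cdot\big(\bx'g'(\bw\cdot\bx')\big).
\end{aligned}
\end{equation}
For $g\in H^1(\R)$ we use the continuous representative of $g$ and any Borel representative of $g'$.

\subsection{Evolution of the error}

Let $u=f-\widetilde f$. Fix a time $t$ and put $\mu=u(\cdot,t)\,\rd$. The linearized dynamics is
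\begin{equation}\label{eq:dyn}
\partial_tu(\bx,t)=-\int_{\R^d}K(\bx,\bx')\,d\mu(\bx').
\end{equation}
To take Fourier transforms, one reads \eqref{eq:dyn} as an equation between tempered distributions. With the pairing $\langle h,\phi\rangle=\int h\overline\phi$, this means that for every Schwartz function $\phi\in\mathcal S(\R^d)$,
\begin{equation}\label{eq:weak}
\langle\partial_tu,\phi\rangle=-\iiint k_{\bw}(\bx,\bx')\,\overline{\phi(\bx)}\,\rw(\bw)\,d\bw\,d\mu(\bx')\,d\bx .
\end{equation}

As is implicit in \cite{molina}, we suppose that the objects in the theorem exist. First, \eqref{eq:weak} is a Lebesgue integral. This holds for all $g\in H^1(\R)$ with Gaussian or uniform weights (Proposition~\ref{prop:abs}), while for singular densities $K$ can be infinite (Remark~\ref{rem:examples}). Second, the integrals defining the Fourier transform of $\mu$ and its gradient converge, that is, $\int(1+|\bx|)\,d|\mu|<\infty$. This is automatic for empirical data. By Cauchy--Schwarz, it also holds whenever the loss and the second moment of $\rd$ are finite.

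\section{The frequency bias equation}

We use $\widehat h(\bxi)=\mathcal F[h](\bxi)=\int h(\bx)e^{-2\pi i\bx\cdot\bxi}\,d\bx$, with the usual extensions to measures, to $L^2$ and to tempered distributions. Thus $\langle\widehat h,\widehat\phi\rangle=\langle h,\phi\rangle$. The function $\widehat\mu$ is denoted $\widehat u_{\rd}$ in \cite{molina}.

\begin{theorem}[{\cite[Thm.~3.1]{molina}}; proved in Appendix~\ref{app:main}]\label{thm:main}
In the setting of Section~\ref{sec:setup}, let $g\in H^1(\R)$. Then, for every $\psi\in\mathcal S(\R^d)$,
\begin{equation}\label{eq:main}
\begin{aligned}
\langle\partial_t\widehat u,\psi\rangle
={}&-\frac{\sigma_a^2}{4\pi^2}\int_{\R^d}\overline{\nabla\psi(\bxi)}\cdot\int_{\R^2}(\nabla\widehat\mu)\Big(\frac{y'}{y}\bxi\Big)\,\rw\Big(\frac{\bxi}{y}\Big)\,\frac{\overline{\widehat{g'}(y')}\,\widehat{g'}(y)}{|y|^d}\,dy'\,dy\,d\bxi\\
&-\int_{\R^d}\overline{\psi(\bxi)}\int_{\R^2}\widehat\mu\Big(\frac{y'}{y}\bxi\Big)\,\rw\Big(\frac{\bxi}{y}\Big)\,\frac{\overline{\widehat g(y')}\,\widehat g(y)}{|y|^d}\,dy'\,dy\,d\bxi .
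\end{aligned}
\end{equation}
\end{theorem}

The second line of \eqref{eq:main} always converges absolutely. The first, which is absent when $\sigma_a=0$, need not, because $\widehat{g'}$ is only in $L^2$ (Remark~\ref{rem:examples}). Its mode of convergence is not specified in \cite{molina}. We read it as follows, and the existence of both limits is part of what we prove.
\begin{enumerate}
\item[\textbf{(i)}] The $y'$-integral is a function of $\bw=\bxi/y$. As in Plancherel's theorem, it is the mean-square limit of $\int_{-n}^n$, here on bounded sets of $\bw$.
\item[\textbf{(ii)}] The $(\bxi,y)$-integral may be improper. It is the limit of absolutely convergent integrals over $\{\bxi/y\in E_n\}$, where the sets $E_n$ increase to $\R^d$ up to a null set. The limit does not depend on the choice of such sets.
\end{enumerate}
Both readings agree with the Lebesgue integral when it exists. For (i), pass to a subsequence that converges almost everywhere; for (ii), take $E_n=\R^d$.

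The idea of the proof is that each term of $k_{\bw}$ is a function of $\bx$ times the same function of $\bx'$. Hence \eqref{eq:weak} only involves integrals of a single neuron, or of its gradient in $\bw$, against $\phi$ and against $\mu$. A neuron is a superposition of plane waves with frequencies $y\bw$, and integrating a plane wave against a measure evaluates the Fourier transform of that measure. This produces $\psi(y\bw)$ and $\widehat\mu(y'\bw)$, which are the factors in \eqref{eq:main} once $y\bw$ is renamed $\bxi$.

\section{Frequency bias for the Fourier Features model}

In the FF model a hidden unit is $a\cos(2\pi\bw\cdot\bx)+b\sin(2\pi\bw\cdot\bx)$. Here $a,b,\bw$ are independent, and $a,b$ have mean zero and variance $\sigma_a^2$. By the addition formula for the cosine, the kernel of \cite[Sec.~4]{molina} is the $\rw$-average of
\begin{equation}\label{eq:KFF}
k_{\bw}(\bx,\bx')=(1+4\pi^2\sigma_a^2\,\bx\cdot\bx')\cos\big(2\pi\bw\cdot(\bx-\bx')\big).
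\end{equation}
Sine and cosine are not in $H^1(\R)$, so the next statement is a corollary of the method. The argument is shorter in this case, since the neurons are already sums of plane waves.

\begin{corollary}[{\cite[Cor.~4.1]{molina}}; proved in Appendix~\ref{app:FF}]\label{cor:FF}
If $\rw$ is even, then the dynamics \eqref{eq:dyn} with kernel given by \eqref{eq:KFF} satisfies, in $\mathcal S'(\R^d)$,
\begin{equation}\label{eq:heat}
\partial_t\widehat u=\sigma_a^2\operatorname{div}(\rw\nabla\widehat\mu)-\rw\,\widehat\mu .
\end{equation}
\end{corollary}

\begin{remark}
We keep the normalization of the kernel displayed in \cite{molina}. It corresponds to a sum of $m$ units with prefactor $1/\sqrt m$. The prefactor $1/\sqrt{2m}$ halves the kernel and the right side of \eqref{eq:heat}, which only rescales time.
\end{remark}

\section{Conclusions and future work}

The frequency bias equation is the weak form of the NTK dynamics, with the activation written as a Fourier integral. This explains why a frequency interacts only with its scalar multiples: all plane waves of one neuron have frequencies on the line $\R\bw$. Like \cite{molina}, we have assumed the infinite-width limit. The separation of variables also holds for each neuron of a finite network, so it may be useful for estimating finite-width corrections to \eqref{eq:main}.

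\appendix

\section{Derivation of the frequency bias equation}\label{app:main}

\begin{lemma}\label{lem:slice}
Let $g\in H^1(\R)$ be real, and let $\nu$ be a complex measure on $\R^d$ with $\int(1+|\bx|)\,d|\nu|<\infty$. Then, for almost every $\bw$,
\begin{align}
A_\nu(\bw)&:=\int g(\bw\cdot\bx)\,d\nu(\bx)=\int_\R\overline{\widehat g(y)}\,\widehat\nu(y\bw)\,dy,\label{eq:A}\\
B_\nu(\bw)&:=\int\bx\,g'(\bw\cdot\bx)\,d\nu(\bx)=\frac{i}{2\pi}\int_\R\overline{\widehat{g'}(y)}\,(\nabla\widehat\nu)(y\bw)\,dy.\label{eq:B}
\end{align}
The last integral is the limit of $\int_{-n}^n$ in $L^2_{\mathrm{loc}}(d\bw)$, and the other three converge absolutely.
\end{lemma}

\begin{proof}
If $h$ is real and continuous with $\widehat h\in L^1(\R)$, the conjugate of the inversion formula reads
\[
h(\bw\cdot\bx)=\int_\R\overline{\widehat h(y)}\,e^{-2\pi i\,y\bw\cdot\bx}\,dy .
\]
Since $(1+|y|)\widehat g\in L^2$, Cauchy--Schwarz gives $\widehat g\in L^1$. Taking $h=g$ and integrating against $d\nu$ gives \eqref{eq:A}, by Fubini's theorem. Taking $h=h_n:=\mathcal F^{-1}[\mathbf 1_{[-n,n]}\widehat{g'}]$ and integrating against $\bx\,d\nu$ gives \eqref{eq:B} with $h_n$ in place of $g'$ on the left and $\int_{-n}^n$ on the right.

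It remains to let $n\to\infty$. For $h\in L^2(\R)$, choosing one coordinate axis along $\bx$ shows that $\int_{|\bw|<L}|\bx\,h(\bw\cdot\bx)|^2\,d\bw\le(2L)^{d-1}|\bx|\,\|h\|_2^2$. Minkowski's integral inequality then yields
\begin{equation}\label{eq:bound}
\Big\|\int|\bx\,h(\bw\cdot\bx)|\,d|\nu|(\bx)\Big\|_{L^2(|\bw|<L)}\le(2L)^{\frac{d-1}2}\,\|h\|_2\int|\bx|^{1/2}\,d|\nu| .
\end{equation}
With $h=g'$, this shows that $B_\nu$ converges absolutely for almost every $\bw$. With $h=g'-h_n$, which tends to $0$ in $L^2$ by Plancherel's theorem, it gives \eqref{eq:B}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\phi=\mathcal F^{-1}[\psi]$, and identify $\phi$ with the measure $\phi\,d\bx$. In \eqref{eq:weak}, integrate first in $\bx$ and $\bx'$:
\[
\langle\partial_t\widehat u,\psi\rangle=\langle\partial_tu,\phi\rangle
=-\int\sigma_a^2\,\overline{B_\phi}\cdot B_\mu\,\rw\,d\bw-\int\overline{A_\phi}\,A_\mu\,\rw\,d\bw .
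\]
Both integrands are integrable: their sum by Fubini's theorem, and the second because $g$ is bounded. Applying Lemma~\ref{lem:slice} to the four factors gives
\begin{equation}\label{eq:wform}
\begin{aligned}
\langle\partial_t\widehat u,\psi\rangle
={}&-\frac{\sigma_a^2}{4\pi^2}\int_{\R^d}\rw(\bw)\int_\R\widehat{g'}(y)\,\overline{(\nabla\psi)(y\bw)}\cdot\int_\R\overline{\widehat{g'}(y')}\,(\nabla\widehat\mu)(y'\bw)\,dy'\,dy\,d\bw\\
&-\int_{\R^d}\rw(\bw)\int_\R\widehat g(y)\,\overline{\psi(y\bw)}\int_\R\overline{\widehat g(y')}\,\widehat\mu(y'\bw)\,dy'\,dy\,d\bw .
\end{aligned}
\end{equation}
For $y\ne0$, substitute $\bw=\bxi/y$ and $d\bw=|y|^{-d}d\bxi$. The result is \eqref{eq:main}.

This substitution preserves absolute convergence in both directions, and it is valid whenever the $(\bw,y)$-integral converges absolutely. That is always so in the second line, since $\widehat g\in L^1$. In the first line, let $M(\bw)$ be the $y$-integral of the modulus of the $(\bw,y)$-integrand. It is finite almost everywhere, because $y\mapsto(\nabla\psi)(y\bw)$ is in $L^2(\R)$ for $\bw\ne0$. So the substitution is valid over any sets $E_n$ on which $M$ is integrable, for example $E_n=\{|\bw|\le n,\ M(\bw)\le n\}$. As such sets increase to almost all of $\R^d$, the integrals tend to the first line of \eqref{eq:wform}, by dominated convergence in $\bw$.
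\end{proof}

\section{Derivation for the Fourier Features model}\label{app:FF}

\begin{proof}[Proof of Corollary~\ref{cor:FF}]
Put $e_{\bw}(\bx)=e^{-2\pi i\bw\cdot\bx}$. Since $\rw$ is even, the cosine in \eqref{eq:KFF} may be replaced by $\overline{e_{\bw}(\bx)}\,e_{\bw}(\bx')$ without changing $K$. Hence
\[
K(\bx,\bx')=\int\Big(\overline{e_{\bw}(\bx)}\,e_{\bw}(\bx')+\sigma_a^2\,\overline{\nabla_{\bw}e_{\bw}(\bx)}\cdot\nabla_{\bw}e_{\bw}(\bx')\Big)\rw(\bw)\,d\bw .
\]
Integrate against $\overline{\phi(\bx)}\,d\bx\,d\mu(\bx')$, where $\widehat\phi=\psi$. The bracket is bounded by $1+4\pi^2\sigma_a^2|\bx||\bx'|$, so Fubini's theorem gives
\[
\langle\partial_t\widehat u,\psi\rangle=-\int\big(\overline\psi\,\widehat\mu+\sigma_a^2\,\overline{\nabla\psi}\cdot\nabla\widehat\mu\big)\,\rw\,d\bw .
\]
This is \eqref{eq:heat} tested against $\psi$.
\end{proof}

\begin{remark}
The function \eqref{eq:KFF} is even in $\bw$, so $K$ depends only on the even part of $\rw$. For a general density, \eqref{eq:heat} therefore holds with $\rw$ replaced by its even part, as noted in \cite{molina}.
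\end{remark}

\section{Complements on convergence}

Nothing in this appendix is used in the proofs above. It describes the scope of the statement.

\subsection{Absolute convergence}

\begin{proposition}\label{prop:abs}
Let $g\in H^1(\R)$ and $\int(1+|\bx|)\,d|\mu|<\infty$. The integral \eqref{eq:weak} and the $(\bxi,y)$-integrals in \eqref{eq:main} converge absolutely in each of the following cases.
\begin{enumerate}
\item[(a)] $\widehat{g'}\in L^1$ and $\rw$ is arbitrary. Here the $y'$-integrals converge absolutely too.
\item[(b)] The projections of $\bw$ on unit vectors have densities bounded by a common constant $D$. This includes Gaussian densities and bounded densities with bounded support.
\end{enumerate}
\end{proposition}

\begin{proof}
In case (a), the functions $g,g',\widehat\mu,\nabla\widehat\mu,\psi,\nabla\psi$ are bounded and $\widehat g,\widehat{g'},\rw$ are integrable. So \eqref{eq:weak} and \eqref{eq:wform} converge absolutely.

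In case (b), the norm of $\bx\,g'(\bw\cdot\bx)$ in $L^2(\rw)$ is at most $(D|\bx|)^{1/2}\|g'\|_2$. By Cauchy--Schwarz, \eqref{eq:weak} converges absolutely, and by Minkowski's inequality $B_\mu\in L^2(\rw)$. It now suffices to show that $H(\bw)=\int|\widehat{g'}(y)|\,|(\nabla\psi)(y\bw)|\,dy$ lies in $L^2(\rw)$. Use $|\nabla\psi(\bxi)|\le C/(1+\xi_1^2)$ and substitute $s=yw_1$. Minkowski's inequality gives
\[
\|H\|_{L^2(\rw)}\le C\int_\R\Big(D\int_\R\frac{|\widehat{g'}(s/r)|^2}{r^2}\,dr\Big)^{1/2}\frac{ds}{1+s^2}
=C\sqrt D\,\|g'\|_2\int_\R\frac{ds}{|s|^{1/2}(1+s^2)}<\infty .\qedhere
\]
\end{proof}

\begin{remark}\label{rem:examples}
The hypotheses stated in \cite{molina} do not by themselves give absolute convergence. Let $d=1$ and $\sigma_a>0$.

If $g\in H^1(\R)$ has $g'(z)=|z|^{-1/3}$ on $[-1,1]$, and $\rw(w)=\frac14|w|^{-1/2}$ on $[-1,1]$, then $K=+\infty$ on $(0,1]^2$. So the existence of the dynamics has to be assumed.

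Next take $g(z)=\max(1-|z|,0)$ and $\mu=\delta_1$. Then \eqref{eq:weak} converges for every $\rw$, since $g$ and $g'$ are bounded. But $|\widehat{g'}(y)|=2\sin^2(\pi y)/(\pi|y|)$ and $|\nabla\widehat\mu|=2\pi$, so the $y'$-integral in the first line of \eqref{eq:main} never converges absolutely. Moreover $|B_\mu(w)|=1$ for $0<|w|<1$, and $H(w)\ge c\log(1/|w|)$ near $0$ if $\psi'(0)\neq0$. If $\rw$ is proportional to $1/(|w|\log^2|w|)$ on $|w|<\frac12$, the $(\xi,y)$-integral therefore fails to converge absolutely as well. Thus readings such as (i) and (ii) are needed for the theorem in its full generality.
\end{remark}

\subsection{Activations of polynomial growth}

The same proof handles activations that are only locally $H^1$, such as ReLU and $\tanh$. Assume that $\|g'\|_{(N)}^2:=\int|g'|^2(1+|z|)^{-N}dz<\infty$ for some $N\ge0$, and that $\mu$ has moments of all orders, as empirical data do. Now $\widehat g$ is a distribution that may be singular at $y=0$, where the substitution $\bw=\bxi/y$ is undefined. The equation must therefore be read in the form \eqref{eq:wform}. Its $y$- and $y'$-integrals are limits of distributional pairings with the cutoff $\chi(\cdot/n)$, where $\chi\in C_c^\infty(\R)$ is real, even and equal to $1$ near $0$.

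Only Lemma~\ref{lem:slice} needs checking. The inversion formula holds for $g_n=\mathcal F^{-1}[\chi(\cdot/n)\widehat g]$ and for $g_n'$, whose transforms have compact support. It can be integrated against $d\nu$ and $\bx\,d\nu$ when $\nu$ has all moments. Since $g_n$ is a mollification of $g$ by a Schwartz kernel, $g_n\to g$ pointwise with a uniform polynomial bound, and $\|g_n'-g'\|_{(N)}\to0$. The first fact gives \eqref{eq:A}. The second gives \eqref{eq:B}, because \eqref{eq:bound} holds with $\|h\|_{(N)}$ in place of $\|h\|_2$ and an extra factor $(1+L|\bx|)^{N/2}$ under the last integral. Hence \eqref{eq:wform} holds whenever each of the two terms of $k_{\bw}$ is integrable in \eqref{eq:weak}.

\end{document}
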